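# The Price of Robustness in Delegated Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent searches sequentially over independent projects for a principal who knows $k$ of them and cannot rule out others. We determine how much she can lose by asking for a worst-case guarantee. Our benchmark is her best profit on the known projects from a contract that never pays more than the prize. With ties broken in her favor, her optimal guarantee is at least $(1-1/k)^{k-1}>1/e$ times this benchmark. Examples with three prizes show that, for deterministic contracts, this fraction cannot be improved for any $k$. We also find the exact worst-case trade-off between profit on the known projects and the guarantee. If the benchmark may pay more than the prize, by however small a percentage, the sharp fraction falls to $1/k$.

## 1 Introduction

An investor who funds exploration rarely knows every idea the innovator might try. She can write the contract that is best for the ideas she has seen and hope that there are no others. Or she can write one that performs well whatever else turns up. How much profit does the second course cost her?

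Durandard, Vaidya, and Xu (2025), henceforth DVX, show that it can cost nothing. Their agent searches over Pandora's boxes (Weitzman, 1979), and their principal knows one of the boxes. A suitable debt contract then secures the whole surplus of that box, regardless of which other boxes exist. With several known projects, DVX prove that optimal contracts keep two debt-like features, but they find the optimal guarantee only when projects can be resampled. For $k$ arbitrary known projects, their single-project result assures just a $1/k$ share of what the principal could earn if she trusted her list.

We find exactly how far their conclusion extends. Call a contract *self-financing* if the wage never exceeds the prize. Theorem 1 shows that the optimal guarantee is at least

$$\gamma_k=\left(1-\frac1k\right)^{k-1}$$

times the profit of the best self-financing contract on the known projects, and that no larger constant is valid for deterministic contracts. The sequence is $1,\ 1/2,\ 4/9,\ 27/64,\dots$, and it decreases to $1/e$. Its first term is the result of DVX. Robustness can therefore be costly once a second project is known, but the cost stays bounded however many are known.

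The guarantee comes from amending the benchmark contract. The principal takes a senior claim on the first $v$ units of the agent's pay, which protects her against unknown projects. In return she gives him a share of her own profit, which keeps known projects worth exploring. A project that needs a large share must also repay a large part of the senior claim, and this link determines the constant. In the matching examples, every contract that resists cheap, safe alternatives must either abandon some known projects or overpay for the others.

Section 4 contains two extensions. The first gives the exact worst-case frontier between profit on the known projects and the guarantee. For large $k$, keeping a fraction $\lambda\in(1/e,1)$ of the benchmark is compatible with guaranteeing about $\lambda-1-\ln\lambda$ of it, and in general no more. The second allows the benchmark to pay wages above the prize. The sharp fraction is then $1/k$, although the loss grows only logarithmically in the ratio of the benchmark's gross receipts to its net profit.

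**Related Literature.** The model is that of DVX, who bring the criterion of Carroll (2015) to sequential search. We use two of their ideas: a minimum debt level protects against unknown projects, and free, safe projects are the natural threat to a contract. Our contribution is the sharp comparison with the profit available on the known projects. To our knowledge, no bound independent of $k$ was previously available.

Contracts for search over fully known boxes are studied by Ezra, Feldman, and Schlesinger (2024), whose wages depend on the outcome, and by Hoefer, Schecker, and Schewior (2025), whose wages may also depend on the box. Those papers concern computation and the performance of linear contracts, and they have no unknown projects. Hoefer et al. cap the wage at the prize, as is also customary in security design (Innes, 1990).

Giving an agent a share of the principal's profit is an established remedy for small errors in a model or in incentives (Carroll and Meng, 2016; Madarász and Prat, 2017; Dütting, Roughgarden, and Talgam-Cohen, 2021). Bacchiocchi et al. (2025) use it to bound a price of robustness to approximate best responses, and related mixtures appear in Antic and Georgiadis (2022). We borrow this device and the revealed-preference step that accompanies it. The project-by-project accounting that yields the exact constant is new. We describe optimal search through the capped values of Kleinberg, Waggoner, and Weyl (2016). Our examples follow the equal-revenue principle, used for contracts by Dütting, Roughgarden, and Talgam-Cohen (2019).

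## 2 Model

A project $a_i=(F_i,c_i)$ costs $c_i\ge0$ to sample and reveals a prize $y_i\ge0$ drawn from $F_i$. Prizes are independent and have finite means. The agent ("he") has a finite collection $\mathcal A$ of projects. The principal ("she") knows only that $\mathcal A$ contains $\mathcal A_0=\{a_1,\dots,a_k\}$.

A contract is a measurable function $w:\mathbb R_+\to\mathbb R_+$ with finite expectation under each known project. Play proceeds in three stages.

1. The principal commits to $w$.
2. The agent samples projects one at a time, and then presents either one sampled prize or the prize zero.
3. If he presents $y$, she receives $y-w(y)$, and he receives $w(y)$ less his sampling costs.

Both parties are risk-neutral. The agent may condition on his whole history and may randomize. As in DVX, he resolves indifference in the principal's favor. Thus $V_P(w\mid\mathcal A)$ denotes the supremum of her expected payoff over his optimal strategies.

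The *nominal profit* of a contract, its *guarantee*, and the optimal guarantee are

$$\Pi(w)=V_P(w\mid\mathcal A_0),\qquad V_P(w)=\inf_{\mathcal A\supseteq\mathcal A_0}V_P(w\mid\mathcal A),\qquad V_P=\sup_wV_P(w).$$

Clearly $V_P(w)\le\Pi(w)$. A contract is *self-financing* if $w(y)\le y$ for all $y$. Our benchmark is

$$\Pi^*=\sup\{\Pi(w): w\text{ is self-financing}\}.$$

The supremum defining $V_P$ ranges over all contracts, self-financing or not.

Proposition 1 of DVX states that if a project has positive surplus $s_i=\mathbb E[y_i]-c_i$, some debt contract earns at least $s_i$ on every collection containing that project. Hence

$$V_P\ge\max\{0,s_1,\dots,s_k\}.\tag{1}$$

We write $x^+=\max\{x,0\}$, and $\mathbb E[X;D]$ for the expectation of $X$ times the indicator of the event $D$.

## 3 Sharp Guarantees

### 3.1 How the Agent Searches

The *index* of $a_i$ under $w$ is

$$r_i^w=\sup\{r:\mathbb E[(w(y_i)-r)^+]\ge c_i\}.$$

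With this convention, free projects have index $+\infty$. A project is *viable* under $w$ if $r_i^w\ge0$, or equivalently if $\mathbb E[w(y_i)]\ge c_i$. Its *capped value* is $\kappa_i=\min\{w(y_i),r_i^w\}$.

An *index rule* on a set of viable projects lists them in nonincreasing order of index. It samples down the list until a wage in hand strictly exceeds the next index or the list ends. It then presents a sampled prize with the highest wage. Ties may be resolved in any way.

**Fact 1** (Weitzman, 1979; Kleinberg, Waggoner, and Weyl, 2016, Lemma 1 and Theorem 1). *Let $w(0)=0$, and assign capped value $0$ to the option of presenting zero. The agent's optimal payoff is $\mathbb E[\max\{0,\max_i\kappa_i\}]$. A strategy is optimal if and only if, almost surely:*

- *(O1) any sampled project with $w(y_i)>r_i^w$ is presented;*
- *(O2) the presented option has the largest capped value among all options, sampled or not.*

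*An index rule on the set of all viable projects satisfies both conditions on every path.*

Our first lemma carries the minimum-debt argument of DVX over to several projects.

**Lemma 1.** *Let $w(y)\le(y-v)^+$ for all $y$, where $v\ge0$. Suppose an index rule on a set $B$ of viable projects gives the principal expected payoff $x$. Then $V_P(w\mid\mathcal A)\ge\min\{v,x\}$ for every $\mathcal A\supseteq B$.*

*Proof.* Insert the other viable projects of $\mathcal A$ into the list according to their indices. The extended index rule is optimal on $\mathcal A$. Let $E$ be the event that all inserted projects have wage zero. This event is independent of the prizes in $B$.

On $E$, the inserted projects never cause a stop. The agent samples the same members of $B$ as before and can present the same prize, so the principal's conditional payoff is $x$. Outside $E$, he ends with a positive wage, whether he stops early or exhausts the list. Since $w(y)>0$ implies $y-w(y)\ge v$, she receives at least $v$. ∎

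The second lemma rests on the observation that each project must cover its own sampling cost.

**Lemma 2.** *Let $\sigma$ be optimal for the agent on $\mathcal A_0$ under any contract $w$. Let $D_i$ be the event that $\sigma$ presents the prize of $a_i$. If $f\ge0$ and $\mathbb E[f(y_i)]\le c_i$, then*

$$\mathbb E[f(y_i);D_i]\le\mathbb E[w(y_i);D_i].$$

*Proof.* Let $p$ be the probability that $\sigma$ samples $a_i$. The agent could replace this sample by a costless imaginary draw from $F_i$, and present zero whenever $\sigma$ would present that draw. He would save $pc_i$ and lose at most $\mathbb E[w(y_i);D_i]$. Optimality therefore gives $pc_i\le\mathbb E[w(y_i);D_i]$.

The event that $a_i$ is sampled contains $D_i$ and is independent of $y_i$. Hence $\mathbb E[f(y_i);D_i]\le p\,\mathbb E[f(y_i)]\le pc_i$. ∎

### 3.2 The Exact Loss

Fix a self-financing contract $w$, and write $g(y)=y-w(y)\ge0$ for the principal's payoff under it. For a debt level $v>0$ and a share $\alpha\in[0,1]$, define

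$$u_\alpha=w+\alpha g,\qquad \hat w_\alpha=(u_\alpha-v)^+.\tag{2}$$

The amended contract satisfies $\hat w_\alpha(y)\le(y-v)^+$. The principal's payoff under it splits into retained profit and debt repayment:

$$y-\hat w_\alpha(y)=(1-\alpha)g(y)+\min\{u_\alpha(y),v\}.\tag{3}$$

Let $\sigma$ be optimal for the agent on $\mathcal A_0$ under $w$. Let $P_i=\mathbb E[g(y_i);D_i]$ be the profit that comes from $a_i$. The total profit from $\sigma$ is $\sum_iP_i$.

**Proposition 1.** *For self-financing $w$ and $v>0$, there are $\alpha_1,\dots,\alpha_k\in[0,1]$ with $\sum_i\alpha_iP_i\le v$ such that, for every $\alpha\in(0,1)$,*

$$\Pi(\hat w_\alpha)\ge G(\alpha):=\sum_{i:\,\alpha_i\le\alpha}(1-\alpha+\alpha_i)P_i\qquad\text{and}\qquad V_P(\hat w_\alpha)\ge\min\{v,G(\alpha)\}.$$

*Proof.* **Step 1: The share each project needs.** The map $\alpha\mapsto\mathbb E[\hat w_\alpha(y_i)]$ is continuous and nondecreasing. Let $\alpha_i$ be the least $\alpha\in[0,1]$ at which $a_i$ is viable under $\hat w_\alpha$. Set $\alpha_i=1$ if there is none.

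If $\alpha_i>0$, then $\mathbb E[\hat w_{\alpha_i}(y_i)]\le c_i$. Apply Lemma 2 to $f=\hat w_{\alpha_i}=w+\alpha_ig-\min\{u_{\alpha_i},v\}$ to obtain

$$\alpha_iP_i\le\mathbb E[\min\{u_{\alpha_i}(y_i),v\};D_i].\tag{4}$$

This also holds when $\alpha_i=0$. The events $D_i$ are disjoint, so $\sum_i\alpha_iP_i\le v$.

**Step 2: The agent's response.** Fix $\alpha\in(0,1)$. The known projects viable under $\hat w_\alpha$ form the set $B=\{i:\alpha_i\le\alpha\}$. If $B$ is empty, the claims hold because $\hat w_\alpha(y)\le y$. Otherwise, each $i\in B$ satisfies

$$r_i^{u_\alpha}=r_i^{\hat w_\alpha}+v\ge v.$$

Let $\tau$ be an index rule on $B$ for $u_\alpha$. By this identity, $\tau$ is also an index rule for $\hat w_\alpha$, so it is optimal on $\mathcal A_0$ under $\hat w_\alpha$. In view of Lemma 1, it suffices to show that the expectation of (3) under $\tau$ is at least $G(\alpha)$.

**Step 3: Retained profit.** Define a strategy $\sigma'$ on $B$ as follows. Run $\sigma$, using imaginary draws for projects outside $B$. If $\sigma$ presents a prize from $B$, present it. Otherwise, keep the prizes already drawn from $B$ and continue with an index rule for $w$ on the unsampled members of $B$ that are viable under $w$.

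In the first case, $\sigma'$ inherits (O1) and (O2) from $\sigma$. In the second, (O1) for $\sigma$ shows that every member of $B$ sampled so far has wage equal to its capped value. These members can be treated as free projects at the head of the list, so the index rule again delivers (O1) and (O2). Thus $\sigma'$ is optimal on $B$ under $w$. Since $g\ge0$, we have $\mathbb E_{\sigma'}[g]\ge\sum_{i\in B}P_i$.

For any strategy, the agent's payoff under $u_\alpha$ is his payoff under $w$ plus $\alpha\mathbb E[g]$. On $B$, the strategy $\tau$ is optimal under $u_\alpha$ and $\sigma'$ is optimal under $w$. Adding the two optimality inequalities and dividing by $\alpha$ gives

$$\mathbb E_\tau[g]\ge\mathbb E_{\sigma'}[g]\ge\sum_{i\in B}P_i.\tag{5}$$

**Step 4: Debt repayment.** The rule $\tau$ stops early only when it holds a prize with $u_\alpha(y)>v$. Therefore

$$\mathbb E_\tau[\min\{u_\alpha,v\}]=\mathbb E\Big[\max_{i\in B}\min\{u_\alpha(y_i),v\}\Big]\ge\sum_{i\in B}\mathbb E[\min\{u_{\alpha_i}(y_i),v\};D_i]\ge\sum_{i\in B}\alpha_iP_i.\tag{6}$$

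The first inequality uses $u_\alpha\ge u_{\alpha_i}\ge0$ and the disjointness of the $D_i$. The second is (4). Substituting (5) and (6) into (3) yields $G(\alpha)$. ∎

Optimizing over $v$ and $\alpha$ gives our main result. We set $\gamma_1=1$.

**Theorem 1.** *Let $\gamma_k=(1-1/k)^{k-1}$.*

*(a) For every collection of $k$ known projects, $V_P\ge\gamma_k\Pi^*\ge\Pi^*/e$.*

*(b) For every $k\ge2$ and $\lambda\in(\gamma_k,1)$, there are $k$ known projects, with three possible prizes in all, for which $V_P=\lambda\Pi^*>0$. In these examples $\Pi^*$ is the entire surplus from efficient search over the known projects.*

*Proof.* See Appendices A.1 and A.3.

The case $k=2$ shows the source of the loss. Let $\eta$ be small and $W$ very large. The first project costs $\eta W$. It yields $W+1/\eta$ with probability $\eta$ and zero otherwise. The second costs $W$. It yields $W+1/\eta$ with probability $\eta$ and $W$ otherwise. Each has surplus $1$. The contract $\min\{y,W\}$ just covers the cost of each and earns $2-\eta$.

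Now suppose the principal wants to use the second project and to guarantee more than $1$. She must keep more than $1$ out of the prize $W$, because the agent might have a free way to produce it. To keep the second project viable, she must then give him nearly all of the high prize. This wipes out her profit from the first project, and her guarantee stays at $1$.

For larger $k$, we place $k-2$ projects between these two. They are calibrated so that the gain from making one more project viable is exactly offset by the rent conceded on the earlier ones.

**Why not pure debt?** The profit share in (2) matters even for nominal profit. Let project $j$ cost $\delta\in(0,1)$ and yield $T^j$ with probability $T^{-j}$, and zero otherwise. The contract $\delta y$ makes all $k$ projects viable, and its profit approaches $(1-\delta)k$ as $T\to\infty$. The debt contract $(y-z)^+$ leaves viable only projects with $T^j>z$. It therefore earns at most

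$$z\sum_{j:\,T^j>z}T^{-j}\le\frac{T}{T-1}.$$

Pure debt thus cannot assure more than $1/k$ of the benchmark in general.

### 3.3 Discussion of Assumptions

**Search.** No positive constant exists when the agent makes a single choice. In the model of Carroll (2015), one known action with mean $\mu$ and cost $c\in(0,\mu)$ supports an optimal guarantee of $(\sqrt\mu-\sqrt c)^2$. The self-financing contract $(c/\mu)y$ has nominal profit $\mu-c$. The ratio tends to zero as $c\to\mu$. With search, a failed unknown project leaves the known ones available, which is what Lemma 1 exploits.

**Lotteries and menus.** Our lower bounds on the guarantee remain valid if the principal has more instruments. Our examples cover all deterministic contracts on the presented prize, which is the contract space of DVX. They do not cover lotteries or menus. DVX show that these are of no help with one known project, whereas randomization can help greatly in the static model (Peng and Tang, 2024). We leave their value for $k\ge2$ open.

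**Self-financing.** This restriction applies only to the benchmark. Theorem 1(b) holds even though the robust principal may pay more than the prize. Section 4.2 removes the restriction from the benchmark as well.

## 4 Extensions

### 4.1 Trading Nominal Profit for a Guarantee

A principal who largely trusts her list may want to keep most of her nominal profit and accept a smaller guarantee. For $k\ge2$, define

$$\varphi_k(\lambda)=\lambda-1+(k-1)\left(\lambda^{-1/(k-1)}-1\right).$$

On $[\gamma_k,1]$, this function decreases strictly from $\varphi_k(\gamma_k)=\gamma_k$ to $\varphi_k(1)=0$.

**Theorem 2.** *Let $k\ge2$ and $\lambda\in(\gamma_k,1)$.*

*(a) Take any $k$ known projects and any self-financing $w$ with $\Pi(w)=\pi>0$. For every $v\in(0,\varphi_k(\lambda)\pi)$, some contract of the form (2) has nominal profit above $\lambda\pi$ and guarantee at least $v$.*

*(b) For every $\varepsilon>0$, there are $k$ known projects with three possible prizes and a self-financing $w$ with $\Pi(w)=\pi>0$ such that the following holds. Every contract whose guarantee exceeds $(\varphi_k(\lambda)+\varepsilon)\pi$ has nominal profit at most $\lambda\pi$.*

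*Proof.* See Appendices A.1 and A.3.

As $k$ grows, $\varphi_k(\lambda)$ decreases to $\lambda-1-\ln\lambda$. For example, the principal can always keep 60 percent of the nominal profit while guaranteeing 11 percent. The frontier is quadratic near $\lambda=1$. Guaranteeing a small fraction $\rho$ can therefore cost a fraction of order $\sqrt\rho$ of nominal profit.

### 4.2 Wages Above the Prize

A contract that is not self-financing earns money on some prizes and loses money on others. Its profit may be a small difference between two large numbers. The next result shows that a large loss from robustness can arise only in this way.

**Theorem 3.** *Take any $k$ known projects, any contract $w$, and any agent-optimal strategy $\sigma$ on $\mathcal A_0$. Suppose the profit $\pi=\mathbb E_\sigma[y-w(y)]$ is positive, and let $R=\mathbb E_\sigma[(y-w(y))^+]$ denote gross receipts. Then*

$$\text{(a)}\quad\pi\le kV_P,\qquad\qquad\text{(b)}\quad\pi\le V_P\left(2+\Big(\ln\frac R{V_P}\Big)^+\right).$$

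*For each $k\ge2$, the factor $k$ in (a) cannot be reduced. No constant below $2$ makes (b) valid for all $k$. Both sharpness claims hold even among contracts with $w(y)\le(1+\varepsilon)y$, for any fixed $\varepsilon>0$.*

*Proof.* See Appendix A.4.

If the loss factor $x=\pi/V_P$ is at least $1$, part (b) reads

$$x-\ln x\le2+\ln(R/\pi).$$

A large loss thus requires gross receipts that are exponentially larger than net profit. The sharpness of (a) shows that Theorem 1 does not survive even a small proportional relaxation of self-financing.

## 5 The Amended Contracts in Practice

The amendment (2) preserves familiar contract forms. If the benchmark is equity, $w(y)=\beta y$, then $\hat w_\alpha$ is the debt-plus-equity contract discussed by DVX. If both $w(y)$ and $y-w(y)$ are nondecreasing, the same is true after the amendment, because

$$y-\hat w_\alpha(y)=\min\{y,\ v+(1-\alpha)g(y)\}.$$

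In our extremal examples the benchmark is $\min\{y,W\}$, so the agent is paid first. For $v<W$, the amended contract has three tiers. The principal receives the first $v$ units, the agent receives the next $W-v$, and they split the remainder in fixed proportions. This is the shape of a distribution waterfall with an investor hurdle and a catch-up for the manager. We make no empirical claim about such contracts. Within the model, the first tier guards against unknown projects, the second covers search costs, and the third compensates the agent for the first.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorems 1(a) and 2(a)

Let $0\le\alpha_1\le\dots\le\alpha_k\le1$, and let $P_1,\dots,P_k\ge0$ have sum $\pi>0$. Put

$$S_j=\sum_{i\le j}P_i,\qquad\Delta_l=\alpha_{l+1}-\alpha_l,\qquad G_j=\sum_{i\le j}(1-\alpha_j+\alpha_i)P_i.$$

Summation by parts gives

$$G_j=S_j-\sum_{l<j}\Delta_lS_l,\qquad\sum_i\alpha_iP_i=\alpha_1\pi+\sum_{l<k}\Delta_l(\pi-S_l).\tag{7}$$

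**Lemma 3.** *Let $k\ge2$ and $\lambda\in(0,1)$. If $G_j\le\lambda\pi$ for all $j$, then $\sum_i\alpha_iP_i\ge\varphi_k(\lambda)\pi$.*

*Proof.* Normalize $\pi=1$, and set

$$Y_j=\min\Big\{1,\ \lambda+\sum_{l<j}\Delta_lS_l\Big\}.$$

The hypothesis and (7) give $S_j\le Y_j$. Hence $Y_1=\lambda$, $Y_k=1$, and

$$0\le Y_{l+1}-Y_l\le\Delta_lS_l\le\Delta_lY_l.$$

Using (7) again,

$$\sum_i\alpha_iP_i\ge\sum_{l<k}\Big(\frac{Y_{l+1}}{Y_l}-1\Big)(1-Y_l)=\sum_{l<k}\Big(\frac{Y_{l+1}}{Y_l}-1\Big)-(1-\lambda).$$

The $k-1$ ratios have product $1/\lambda$. By the inequality of arithmetic and geometric means, their sum is at least $(k-1)\lambda^{-1/(k-1)}$. ∎

**Theorem 2(a).** Suppose first that some agent-optimal $\sigma$ attains profit $\pi$. Take the numbers $\alpha_i$ from Proposition 1, labeled in increasing order. Since

$$\sum_i\alpha_iP_i\le v<\varphi_k(\lambda)\pi,$$

Lemma 3 provides $j$ with $G_j>\lambda\pi$. Moreover $\lambda\pi>v$, because $\varphi_k(\lambda)<\gamma_k<\lambda$.

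If $\alpha_j$ were $1$, we would have $G_j=\sum_{i\le j}\alpha_iP_i\le v$. Hence $\alpha_j<1$. The function $G$ is right-continuous and $G(\alpha_j)\ge G_j$, so $G(\alpha)>\lambda\pi$ for some $\alpha\in(\alpha_j,1)$. Proposition 1 now gives both claims.

If the supremum $\pi$ is not attained, choose $\lambda'\in(\lambda,1)$ with $v<\varphi_k(\lambda')\pi$. Then choose an agent-optimal strategy whose profit $\pi'$ satisfies $\lambda'\pi'\ge\lambda\pi$ and $v<\varphi_k(\lambda')\pi'$. Apply the preceding argument to $\lambda'$ and $\pi'$.

**Theorem 1(a).** For $k\ge2$, Theorem 2(a) gives $V_P\ge\varphi_k(\lambda)\Pi^*$. Let $\lambda\downarrow\gamma_k$. For $k=1$, profit cannot exceed $s_1^+$, so the claim follows from (1). Finally, $1/\gamma_k=(1+\frac1{k-1})^{k-1}<e$ for $k\ge2$. ∎

### A.2 A Family of Examples

Fix finitely supported distributions $Q_1,\dots,Q_k$ on $\mathbb R$ with means $\theta_1>\dots>\theta_k>0$. Fix weights $m_1,\dots,m_k>0$ that sum to $1$, and put

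$$q_j=\frac{m_j}{1-\sum_{i<j}m_i}.$$

Let $Z$ be the union of the supports, let $K=\max_{z\in Z}|z|$, and let $p$ be the smallest mass of an atom of any $Q_j$. Choose any $W$ with

$$W\min_jq_j>2K+3K/p.\tag{8}$$

Project $a_j$ costs $q_jW$. It *succeeds* with probability $q_j$, in which case its prize is $W+z$ with $z\sim Q_j$. Otherwise its prize is zero. Its surplus is $q_j\theta_j$. If the projects are sampled in numerical order, $a_j$ is the first success with probability $m_j$.

Consider any contract that pays $0$ at prize zero and $W$ at every prize in $W+Z$. All indices are zero, so it is optimal for the agent to sample in numerical order until the first success. The principal then earns

$$\pi=\sum_jm_j\theta_j.\tag{9}$$

This is the entire surplus from efficient search. Indeed, under $w(y)=y$, the capped value of $a_j$ is $\theta_j$ after a success and zero otherwise, and Fact 1 gives (9).

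The next lemma constrains every contract whose guarantee exceeds $1$.

**Lemma 4.** *In this environment, let $w$ be any contract with $V_P(w)>1$. Define*

$$t(z)=W+z-w(W+z),\qquad t_j=\mathbb E_{Q_j}[t(z)],\qquad J=\{j:t_j\le\theta_j\}.$$

*Then $J$ is nonempty, and:*

*(i) $t(z)>1$ whenever $j\in J$ and $z$ is in the support of $Q_j$;*

*(ii) if $b_1\ge\dots\ge b_k\ge0$ and $t_j\le b_j$ for all $j\in J$, then $\Pi(w)\le\sum_jm_jb_j$.*

*Proof.* **Step 1: Only projects in $J$ are sampled.** If $j\notin J$, then

$$\mathbb E[(w(y_j)-w(0))^+]\le q_j(W+\theta_j-t_j)<c_j.$$

If the agent sampled $a_j$ with positive probability, he would gain strictly by using an imaginary draw instead and presenting zero in its place. So he does not sample it. Since $\Pi(w)>1$, the set $J$ is nonempty.

**Step 2: A success ends the search.** Let $y^*$ maximize $w$ on $\{0\}\cup(W+Z)$, and add a free project with sure prize $y^*$. The agent then samples no costly project and presents $y^*$ or zero. The principal's payoff must exceed $1$, so

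$$w(y^*)<y^*\le W+K.$$

It follows that $t>-2K$ on $Z$. For $j\in J$, we have $\mathbb E_{Q_j}[t+2K]\le3K$. Every $z$ in the support of $Q_j$ therefore satisfies $t(z)\le3K/p$, and so

$$w(W+z)\ge W-K-3K/p.$$

By (8), the cost of any known project exceeds the largest possible improvement on this wage. An agent who holds such a prize samples no further known project.

**Step 3: Proof of (i).** Take $z$ as in (i), and add to $\mathcal A_0$ a free project with sure prize $W+z$. On any path where the agent samples a known project, his payoff is below $w(W+z)$, by Step 2. On other paths it is at most $\max\{w(W+z),w(0)\}$, which he can secure for free. He therefore samples no known project, and the principal receives at most $\max\{t(z),0\}$. Hence $t(z)>1$.

**Step 4: Proof of (ii).** Fix an optimal strategy on $\mathcal A_0$. Let $x_j$ be the probability that it samples $a_j$ and $a_j$ succeeds. These events are disjoint by Steps 1 and 2. Thus, for every $l$,

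$$\sum_{j\le l}x_j\le1-\prod_{j\le l}(1-q_j)=\sum_{j\le l}m_j.$$

Conditional on the $j$th event, $z$ has distribution $Q_j$. By (i), the principal then receives at most $t(z)$, whether the agent presents $W+z$ or zero. Without a success she receives at most zero. Her profit is therefore at most

$$\sum_{j\in J}x_jt_j\le\sum_jx_jb_j\le\sum_jm_jb_j,$$

where the last step is summation by parts. ∎

### A.3 Proof of Theorems 1(b) and 2(b)

Let $d=\lambda^{-1/(k-1)}-1$. Since $\lambda\in(\gamma_k,1)$, we have $0<(k-1)d<1$. Choose $\eta\in(0,1-(k-1)d]$, and set

$$\pi=\frac1{\varphi_k(\lambda)+\eta},\qquad\alpha_j=\eta+(j-1)d,\qquad S_j=\lambda\pi(1+d)^{j-1}\quad(j=1,\dots,k).$$

Let $P_j=S_j-S_{j-1}$, with $S_0=0$. Then $\alpha_k\le1$ and $S_k=\pi$. Since $d\sum_{l<j}S_l=S_j-\lambda\pi$, the identities (7) give

$$G_j=\lambda\pi\ \text{ for all }j,\qquad\sum_j\alpha_jP_j=(\eta+\varphi_k(\lambda))\pi=1.\tag{10}$$

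Use the construction of Appendix A.2 with $m_j=\alpha_jP_j$. Let $Q_j$ put mass $\eta/\alpha_j$ on $1/\eta$ and the rest on $0$, so that $\theta_j=1/\alpha_j$. The possible prizes are $0$, $W$, and $W+1/\eta$. By (9), the self-financing contract $\min\{y,W\}$ earns the entire surplus $\sum_jP_j=\pi$. Thus $\Pi^*=\pi$.

Now take any contract $w$ with $V_P(w)>1$, and let $l=\max J$ in Lemma 4. For every $j$,

$$\alpha_jt_j=(\alpha_j-\eta)\,t(0)+\eta\,t(1/\eta).$$

If $j<l$, then $l\ge2$, so $0$ lies in the support of $Q_l$ and $t(0)>1$. Also $\alpha_lt_l\le1$, because $l\in J$. Hence, for all $j\le l$,

$$\alpha_jt_j=\alpha_lt_l-(\alpha_l-\alpha_j)\,t(0)\le1-\alpha_l+\alpha_j.$$

Set $b_j=1+(1-\alpha_l)/\alpha_j$ for $j\le l$, and $b_j=0$ for $j>l$. This sequence is nonincreasing and bounds $t_j$ on $J$. Lemma 4(ii) and (10) yield

$$\Pi(w)\le\sum_{j\le l}(1-\alpha_l+\alpha_j)P_j=G_l=\lambda\pi.\tag{11}$$

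For Theorem 2(b), take $\eta\le\varepsilon$. Then $(\varphi_k(\lambda)+\varepsilon)\pi\ge1$, and (11) is the claim.

For Theorem 1(b), take $\eta=1-(k-1)d$. Then $\varphi_k(\lambda)+\eta=\lambda$, so $\lambda\pi=1$. A contract with guarantee above $1$ would have nominal profit at most $1$ by (11), which is impossible. Hence $V_P\le1$. The first project has surplus $q_1\theta_1=P_1=1$, so (1) gives $V_P=1=\lambda\Pi^*$. ∎

### A.4 Proof of Theorem 3

**Part 1: Inequality (a).** The agent's expected payoff is nonnegative, and the presented prize is at most the sum of the sampled prizes. Hence

$$\pi\le\sum_i\Pr(a_i\text{ is sampled})\,s_i\le kV_P,$$

by (1). In particular, $V_P>0$.

**Part 2: Inequality (b).** Fix $v>V_P$, and let $h(y)=(y-w(y))^+\le y$. For $\beta\in[0,1]$, consider the contract

$$w^\beta(y)=(y-\beta h(y)-v)^+.$$

We first show that every nonempty set $B$ of known projects viable under $w^\beta$ satisfies

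$$\mathbb E\Big[\max_{i\in B}H_i\Big]<v,\qquad\text{where }H_i=\beta h(y_i).\tag{12}$$

Use an index rule on $B$ that presents the largest prize when all wages are zero. Let $x$ be the principal's profit from it. Since $v>V_P$, Lemma 1 implies $x<v$.

Let $E_i$ be the event $w^\beta(y_i)>0$, and let $N$ be the event that no $E_i$ with $i\in B$ occurs. Outside $N$, the agent presents some project $i$ for which $E_i$ occurs, and the principal receives $v+H_i$. Thus $\Pr(N)>0$. On $N$, she receives $\max_iy_i\ge\max_iH_i$. Outside $N$, we count her excess over $v$ only when exactly one $E_i$ occurs. Since $\prod_{j\in B\setminus\{i\}}\Pr(E_j^c)\ge\Pr(N)$, this gives

$$0>x-v\ge\Pr(N)\Big(\sum_{i\in B}\mathbb E[H_i;E_i]+\mathbb E\big[\max_{i\in B}H_i\mid N\big]-v\Big).$$

Conditional on $N$, the $H_i$ are independent. The conditional law of each stochastically dominates the unconditional law of $H_i\mathbf 1_{E_i^c}$. Consequently,

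$$\mathbb E\big[\max_iH_i\big]\le\sum_i\mathbb E[H_i;E_i]+\mathbb E\big[\max_iH_i\mathbf 1_{E_i^c}\big]\le\sum_i\mathbb E[H_i;E_i]+\mathbb E\big[\max_iH_i\mid N\big]<v.$$

This proves (12).

Next, let $P_i=\mathbb E[y_i-w(y_i);D_i]$ and $R_i=\mathbb E[h(y_i);D_i]$. Then $\pi\le\sum_iP_i$ and $R=\sum_iR_i$. Let $\beta_i$ be the largest $\beta\in[0,1]$ at which $a_i$ is viable under $w^\beta$. Set $\beta_i=0$ if there is none.

If $\beta_i<1$, then $\mathbb E[w^{\beta_i}(y_i)]\le c_i$. Lemma 2 and the bound $w^{\beta_i}(y)\ge y-\beta_ih(y)-v$ give

$$P_i\le\beta_iR_i+v\Pr(D_i).\tag{13}$$

If $\beta_i=1$, then (13) holds because $P_i\le R_i$.

Label the projects so that $\beta_1\ge\dots\ge\beta_k$, and put $T_j=R_1+\dots+R_j$, with $T_0=0$. If $\beta_j>0$, the first $j$ projects are viable under $w^{\beta_j}$. The disjointness of the $D_i$ and (12) then give $\beta_jT_j<v$. Hence, for every $j$,

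$$\beta_jR_j\le\int_{T_{j-1}}^{T_j}\min\{1,v/s\}\,ds.$$

Summing (13), we obtain

$$\pi\le v+\int_0^R\min\{1,v/s\}\,ds\le v\Big(2+\big(\ln(R/v)\big)^+\Big).$$

Letting $v\downarrow V_P$ proves (b).

**Part 3: Sharpness.** Fix $\theta_1>\dots>\theta_k=1$ and $L>0$. In Appendix A.2, choose the weights so that $m_1+\dots+m_j=1/\theta_j$ for every $j$. For $j<k$, let $Q_j$ be the distribution on $\{-L,\theta_1\}$ with mean $\theta_j$. Let $Q_k$ be the point mass at $1$.

The benchmark contract pays $W$ if $y\ge W-L$ and zero otherwise. Take $W$ large enough that both (8) and $W\le(1+\varepsilon)(W-L)$ hold. The wage is then at most $(1+\varepsilon)y$. When the agent samples in numerical order, (9) and the definition of $R$ give

$$\pi=1+\sum_{j=2}^k\Big(1-\frac{\theta_j}{\theta_{j-1}}\Big),\qquad R\le\frac{\theta_1}{\theta_{k-1}}+1.\tag{14}$$

We claim that

$$1\le V_P\le1+\theta_1/L.\tag{15}$$

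The lower bound follows from (1), since $q_1\theta_1=1$. For the upper bound, take any contract $w$ with $V_P(w)>1$. Lemma 4(i) rules out $k\in J$, which would require $1<t(1)\le1$. So $l=\max J$ is less than $k$.

For $j<l$, both $-L$ and $\theta_1$ lie in the support of $Q_l$, so $t$ is positive at both points. Moreover,

$$\frac{Q_j(\theta_1)}{Q_l(\theta_1)}=\frac{\theta_j+L}{\theta_l+L}\le1+\frac{\theta_1}L,\qquad Q_j(-L)\le Q_l(-L).$$

Together with $t_l\le\theta_l$, this gives $t_j\le(1+\theta_1/L)\theta_l$ for all $j\le l$. Apply Lemma 4(ii) with $b_j=(1+\theta_1/L)\theta_l$ for $j\le l$ and $b_j=0$ otherwise. It yields $V_P(w)\le\Pi(w)\le1+\theta_1/L$, which proves (15). Thus $V_P\to1$ as $L\to\infty$, while (14) does not depend on $L$.

For (a), take $\theta_j=T^{k-j}$ and let $T\to\infty$. Then $\pi\to k$.

For (b), fix $M>1$ and $T>1$, and take $k\ge3$. Let $\theta_1,\dots,\theta_{k-1}$ decrease geometrically from $MT$ to $T$. Then $R\le M+1$, and

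$$\pi=2-\frac1T+(k-2)\left(1-M^{-1/(k-2)}\right)\longrightarrow2+\ln M\qquad\text{as }T,k\to\infty.$$

If (b) held with a constant $C$ in place of $2$, we would have $2+\ln M\le C+\ln(M+1)$ for every $M>1$. Letting $M\to\infty$ gives $C\ge2$. ∎
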